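# Minimum Transversals in Posi-modular Systems beyond Modulotone Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

For set functions $f$ and $d$ on an $n$-element set $V$, we seek a smallest set $R\subseteq V$ such that $f(X)\ge d(X)$ whenever $X\subseteq V-R$. Sakashita, Makino, Nagamochi and Fujishige proved that the minimal deficient sets form a tree hypergraph when $f$ is posi-modular and $d$ is modulotone. We replace modulotonicity by the strictly weaker condition that $d(X\cup Y)\le\max\{d(X),d(Y)\}$ for disjoint $X,Y$. This condition is also necessary if the conclusion is to survive the addition of one element with its own demand.

When $f$ is moreover submodular, we solve the problem with $O(n^2\log n)$ submodular minimizations for all *semi-proper* demands given by an oracle. The earlier bound was $O(n^3)$, for the special case of pairwise demands. For *proper* demands, which include symmetric pairwise ones, a randomized algorithm needs only polylogarithmically more queries than a single submodular minimization. The external network problem in graphs with polynomially bounded integer capacities is solved in deterministic almost-linear time. In contrast, general modulotone demands require exponentially many queries.

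## 1 Introduction

Let $(V,f,d)$ be a system formed by a finite set $V$ and two set functions on $V$, and let $n=|V|$. A set $X$ is *deficient* if $f(X)<d(X)$. We study the problem of meeting all deficient sets with as few elements as possible. Sakashita, Makino, Nagamochi and Fujishige [15] introduced it as a common form of the source location problem [2, 17] and the external network problem [9]. Their main theorem states that the minimal deficient sets form a tree hypergraph if $f$ is posi-modular and $d$ is modulotone, and that every Sperner tree hypergraph arises in this way. For $f$ that is also submodular, they solved the problem with $O(n^2)$ submodular minimizations for vertex demands and $O(n^3)$ for pairwise demands. They left the complexity for general modulotone demands open.

We strengthen both the structural theorem and the algorithm. The tree structure needs only the *maximality property*: $d(X\cup Y)\le\max\{d(X),d(Y)\}$ for disjoint $X$ and $Y$. This covers parity demands, for example, which need not be modulotone. Conversely, if $d$ lacks the property, then after one element with a suitable vertex demand is added, even the König property fails for some submodular and posi-modular $f$.

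For submodular and posi-modular $f$, we obtain the following algorithms. The classes of demands are defined in Section 2.

1. Semi-proper demands given by an oracle can be handled with $O(n^2\log n)$ submodular minimizations. They include all vertex and pairwise demands.
2. Proper demands can be handled deterministically in the time of $O(n\log n)$ minimizations. With randomization, the number of queries is within a polylogarithmic factor of that for one minimization.
3. The external network problem in a graph with $m$ edges, $q$ demand pairs and polynomially bounded integer capacities can be solved deterministically in $O((n+m+q)^{1+\varepsilon})$ time, for every fixed $\varepsilon>0$. The bound in [15] is $O(n^4m\log(n^2/m))$, for arbitrary capacities.

We also answer the question about general modulotone demands in the negative. A deterministic algorithm needs $2^{n-1}$ evaluations of $d$, and the problem is NP-hard if $d$ is given by a formula. The other question of [15], on posi-modular minimization, was answered by Ishii and Makino [11]. In [10] the same authors extended the greedy method for source location [2, 17] to a subclass of modulotone demands. For vertex demands that method uses $n$ minimizations, so the deterministic bound in item 2 is no improvement in that special case.

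Our structural proof uses the theorem of [15] that solid sets form a tree hypergraph. The new step is a partition of an arbitrary set into solid sets of no greater value. Our feasibility checks adapt arguments of Gabow, Goemans and Williamson [5] and of Goemans and Ramakrishnan [6]. The transversal we compute is the usual greedy one on a tree [3, 15], which was previously found with $n$ checks on the whole system. Using heavy paths [16] and doubling search [4], we find it with checks on subsystems of *total* size $O(n\log^2 n)$. This allows recent Gomory–Hu tree algorithms [1, 12, 14] to be applied without losing a factor of $n$.

Section 2 gives definitions and states the main theorems. Section 3 contains the lower bounds. Section 4 proves the structural theorem and Section 5 the algorithmic one. Section 6 treats networks, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Hypergraphs and set functions

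For a family $\mathcal E\subseteq 2^V$, let $\tau(\mathcal E)$ be the minimum size of a *transversal*, that is, a set meeting every member. Let $\nu(\mathcal E)$ be the maximum number of pairwise disjoint members. We call $\mathcal E$ a *tree hypergraph* if all its members induce subtrees of some tree on $V$, called a *basic tree*. Tree hypergraphs have the König property $\tau=\nu$.

A function $f:2^V\to\mathbb R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$
for all $X,Y$, and *posi-modular* if
$$f(X)+f(Y)\ge f(X-Y)+f(Y-X)$$
for all $X,Y$. It is *symmetric* if $f(X)=f(V-X)$ for all $X$. Cut functions of undirected graphs and hypergraphs, nonnegative modular functions, and their sums are both submodular and posi-modular.

A set $X$ is *$v$-solid* if $v\in X$ and $f(Y)>f(X)$ whenever $v\in Y\subsetneq X$. It is *solid* if it is $v$-solid for some $v$. We write $\mathcal S(f)$ for the family of solid sets.

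**Theorem 1** ([15, Theorem 15]). *For every posi-modular $f$, the family $\mathcal S(f)$ is a tree hypergraph.*

A *Gomory–Hu tree* of a symmetric submodular function $g$ is a tree on its ground set with the following property. For each edge $uv$, either side of that edge minimizes $g$ among the sets that contain exactly one of $u$ and $v$.

Let $Q(k)$ bound the number of evaluations used to minimize a submodular function on $k$ elements, where $Q(k)/k$ is nondecreasing and at least $1$.

**Theorem 2.** *Let $g$ be a nonnegative symmetric submodular function on $k$ elements.*

*(a) ([8], see [6]) A Gomory–Hu tree of $g$ can be computed by $k-1$ submodular minimizations, each on fewer than $k$ elements.*

*(b) ([12, Appendix A], based on [14]) A randomized algorithm finds one with high probability using $Q(k)\,\mathrm{polylog}\,k$ evaluations of $g$.*

### 2.2 Transversals over set functions

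For a system with $f(\emptyset)\ge d(\emptyset)$, the problem is
$$\text{minimize } |R|\quad\text{subject to}\quad R\subseteq V,\quad f(X)\ge d(X)\ \text{ for all }X\subseteq V-R. \tag{1}$$
Its feasible solutions are the transversals of the family $\mathcal W(f,d)$ of minimal deficient sets.

A posi-modular function satisfies $f(X)\ge f(\emptyset)$, as one sees by taking $Y=X$. Hence replacing $f$ by $f-f(\emptyset)$ and $d$ by $\max\{d-f(\emptyset),0\}$ leaves the deficient sets unchanged. We therefore assume throughout that $f(\emptyset)=d(\emptyset)=0$ and $d\ge0$. We also assume $n\ge2$.

The function $d$ is *modulotone* if every nonempty $X$ contains an element $v$ such that $d(Y)\ge d(X)$ whenever $v\in Y\subseteq X$. It has the *maximality property* if
$$d(X\cup Y)\le\max\{d(X),d(Y)\}\quad\text{whenever }X\cap Y=\emptyset. \tag{2}$$
Every modulotone function satisfies (2), since the element $v$ for $X\cup Y$ lies in $X$ or in $Y$. A function satisfying (2) is called *proper* if
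$$d(X-Y)\le\max\{d(X),d(Y)\}\quad\text{whenever }Y\subseteq X, \tag{3}$$
and *semi-proper* if
$$d(X\cap Y)\le\max\{d(X),d(Y),d(X\cup Y)\}\quad\text{for all }X,Y. \tag{4}$$
Proper functions with $d(V)=0$ are the proper functions of network design [5, 7]. Every proper function is semi-proper, because $X\cap Y=X-((X\cup Y)-Y)$. Each of (2)–(4) is preserved by pointwise maxima.

Our main examples are the following, where an empty maximum is $0$:
$$d(X)=\max\{p(v)\mid v\in X\},\qquad p:V\to\mathbb R_+, \tag{5}$$
$$d(X)=\max\{r(u,v)\mid u\in X,\ v\in V-X\},\qquad r:V^2\to\mathbb R_+, \tag{6}$$
$$d(X)=\begin{cases}\kappa&\text{if }\sum_{v\in X}\chi(v)\ne0,\\0&\text{otherwise.}\end{cases} \tag{7}$$
In (7), $\kappa>0$ and $\chi$ maps $V$ to an abelian group.

The *vertex demands* (5) and the *pairwise demands* (6) are the two cases solved in [15]. The functions (5) and (7) are clearly proper. A pair leaving $X\cup Y$ or $X\cap Y$ leaves $X$ or $Y$, so (6) is semi-proper. A pair leaving $X-Y$ leaves $X$ or enters $Y$, so (6) is proper when $r$ is symmetric. The function (7) with $\chi\equiv1\in\mathbb Z_2$ is not modulotone for $n\ge3$, since the definition fails on any three-element set.

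For a new element $z$ and a number $p>0$, extend $d$ to $V\cup\{z\}$ by
$$d^p(X)=d(X),\qquad d^p(X\cup\{z\})=\max\{d(X),p\}\qquad(X\subseteq V).$$
If $d$ satisfies (2), then so does $d^p$.

**Theorem 3.**

*(a) For every posi-modular $f$, there is a tree that is basic for $\mathcal W(f,d)$ for all $d$ with the maximality property.*

*(b) If $d$ lacks the maximality property, then there are $p>0$ and a submodular and posi-modular $f$ on $V\cup\{z\}$ such that $\tau(\mathcal W(f,d^p))=2$ and $\nu(\mathcal W(f,d^p))=1$.*

Thus $d$ has the maximality property if and only if $\mathcal W(f,d^p)$ is a tree hypergraph for all $p>0$ and all posi-modular $f$ on $V\cup\{z\}$.

Let $\mathrm{SFM}(k)$ bound the time needed to find the minimal minimizer of a submodular function on at most $k$ elements, when each evaluation costs one call to $f$. We assume that $\mathrm{SFM}(k)/k$ is nondecreasing and at least the cost of one call, which we take to be at least $n$. Let $\delta$ be the time needed to evaluate $d$.

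**Theorem 4.** *Let $f$ be submodular and posi-modular, and let $f$ and $d$ be given by value oracles. An optimal solution $R$ of (1), together with $|R|$ disjoint deficient sets, can be found as follows.*

*(a) If $d$ is semi-proper: deterministically, with $O(n^2\log n)$ evaluations of $d$ and in time $O((\mathrm{SFM}(n)+\delta)\,n^2\log n)$.*

*(b) If $d$ is proper: deterministically, with $O(n\log^2n)$ evaluations of $d$ and in time $O(\mathrm{SFM}(n)\,n\log n+\delta\,n\log^2n)$.*

*(c) If $d$ is proper: with probability at least $2/3$, using $Q(n+1)\,\mathrm{polylog}\,n$ evaluations of $f$ and $d$.*

## 3 Lower Bounds

We first show that the numbers of evaluations of $d$ in Theorem 4(a) and (b) are optimal up to logarithmic factors, and that modulotonicity alone gives no polynomial algorithm.

**Theorem 5.** *Consider deciding whether $R=\emptyset$ is feasible, where $f$ is a known submodular and posi-modular function and $d$ is given by an oracle. In the worst case, a deterministic algorithm evaluates $d$ at least*

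*(a) $n$ times if $d$ is proper;*

*(b) $\binom n2$ times if $d$ is semi-proper;*

*(c) $2^{n-1}$ times if $d$ is modulotone, even when $f$ is the cut function of a star.*

*A randomized algorithm with error probability at most $1/3$ needs at least a third as many evaluations.*

*Proof.* In each case we give a demand $d_0$ with no deficient set, and the stated number of variants of $d_0$, each with a deficient set. At any given set, at most one variant will differ from $d_0$. A deterministic algorithm run on $d_0$ must query, for each variant, a set at which that variant differs. A randomized algorithm must do so with probability at least $1/3$ for each variant. The bounds follow.

(a) Let $V=\{1,\dots,n\}$ and $f(X)=\sum_{i\in X}i$. Let $d_0$ be given by (5) with $p(i)=i$. The $i$-th variant raises $p(i)$ by $1/2$. This makes $\{i\}$ deficient and affects only sets whose largest element is $i$.

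(b) Take the path $0,1,\dots,n$ and give the edge $\{i-1,i\}$ capacity $c_i=2^{n-i}$. Let $f$ be its cut function restricted to subsets of $V=\{1,\dots,n\}$. Let $d_0$ be given by (6), with $r(i,j)=c_i+c_j$ for $i<j$ and $r(i,j)=0$ otherwise.

If $i<j$, $i\in X$ and $j\notin X$, then $X$ cuts an edge between $0$ and $i$ and an edge between $i$ and $j$. Hence $f(X)\ge c_i+c_j$, and no set is deficient. Raising $r(i,j)$ by $1/2$ makes $\{i,\dots,j-1\}$ deficient. It affects only sets with $d_0(X)=c_i+c_j$, and these integers are distinct for distinct pairs $i<j$.

(c) Let $f$ be the cut function of a star with center $z\in V$ and unit capacities. For a family $\mathcal F$ of sets containing $z$, put
$$d_{\mathcal F}(X)=\begin{cases}0&\text{if }z\notin X,\\|V-X|&\text{if }z\in X\text{ and }X\notin\mathcal F,\\|V-X|+1/2&\text{if }X\in\mathcal F.\end{cases}$$
If $z\in Y\subsetneq X$, then $d_{\mathcal F}(Y)\ge|V-X|+1>d_{\mathcal F}(X)$. Hence $d_{\mathcal F}$ is modulotone. Its deficient sets are exactly the members of $\mathcal F$. Take $\mathcal F=\emptyset$ for $d_0$, and the families with one member for the variants. $\square$

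If $\mathcal F$ in (c) encodes the satisfying assignments of a Boolean formula, then the optimum of (1) is positive exactly when the formula is satisfiable. So the problem is NP-hard for modulotone demands given in this form.

Next we show that the decision version of submodular minimization is a special case of the problem in Theorem 4(c).

**Proposition 6.** *Let $h$ be submodular on a set $V_0$ with $h(\emptyset)=0$. After $O(|V_0|)$ evaluations, deciding whether $h\ge0$ reduces to problem (1) on $|V_0|+1$ elements, with $f$ submodular and posi-modular and $d$ proper.*

*Proof.* Let $K$ be the largest of the numbers $|h(\{v\})|$ and $|h(V_0)-h(V_0-\{v\})|$ over $v\in V_0$. By submodularity, all marginal values of $h$ lie in $[-K,K]$. On $V=V_0\cup\{z\}$ define
$$f(X)=K|X|,\qquad f(X\cup\{z\})=h(X)+K|V_0|\qquad(X\subseteq V_0).$$
The marginal value of each $v\in V_0$ in $f$ is nonincreasing. Every pair of elements contains such a $v$, so $f$ is submodular.

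The posi-modular inequality is clear if $z\notin X\cup Y$. If $z\in X-Y$, it follows from $f(X)-f(X-Y)\ge-K|X\cap Y|$ and $f(Y)-f(Y-X)=K|X\cap Y|$. If $z\in X\cap Y$, then $f(X)\ge K|V-X|\ge f(Y-X)$, and likewise $f(Y)\ge f(X-Y)$.

Give $z$ the vertex demand $K|V_0|$ and all other elements demand $0$. Then $\emptyset$ is feasible if and only if $h\ge0$. $\square$

## 4 Posi-modular Systems

This section proves Theorem 3. Part (a) does not use submodularity.

### 4.1 Partitions into solid sets

**Lemma 7.** *If $f$ is posi-modular, then every nonempty set $X$ has a partition into solid sets $X_1,\dots,X_k$ with $f(X_i)\le f(X)$ for all $i$.*

*Proof.* We use induction on $|X|$ and a standard uncrossing step. There is nothing to prove if $X$ is solid. Otherwise each $v\in X$ lies in a proper subset of $X$ of value at most $f(X)$. Among the covers of $X$ by nonempty proper subsets of value at most $f(X)$, choose one whose members have the least total size.

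Suppose two members $Y$ and $Z$ intersect. Then
$$f(Y-Z)+f(Z-Y)\le f(Y)+f(Z)\le2f(X),$$
so we may assume $f(Y-Z)\le f(X)$. Replace $Y$ by $Y-Z$, or delete $Y$ if this difference is empty. Since $Z$ remains, we obtain a cover of the same kind with smaller total size, a contradiction.

The cover is therefore a partition, and we apply the induction hypothesis to its members. $\square$

**Lemma 8.** *Let $f$ be posi-modular and let $d$ have the maximality property. Then every deficient set $X$ contains a deficient solid set $X'$ with $f(X')\le f(X)$. In particular, $\mathcal W(f,d)\subseteq\mathcal S(f)$.*

*Proof.* Partition $X$ as in Lemma 7. Repeated use of (2) gives a part $X'$ with $d(X')\ge d(X)$. Then $f(X')\le f(X)<d(X)\le d(X')$. $\square$

Theorem 3(a) follows from Theorem 1 and Lemma 8.

### 4.2 Necessity part of Theorem 3

**Lemma 9.** *Let $A,B\subseteq V$ be disjoint sets with $d(A\cup B)>\max\{d(A),d(B)\}$. Then there are $p>0$ and a submodular and posi-modular $f$ on $V\cup\{z\}$ such that*
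$$\mathcal W(f,d^p)=\{A\cup B,\ A\cup\{z\},\ B\cup\{z\}\}.$$

*Proof.* Both sets are nonempty, so fix $a\in A$ and $b\in B$. Choose first $t$ and then $p$ so that
$$\max\{d(A),d(B)\}<t<p<\min\{2t,\ d(A\cup B)\}.$$
Let $M$ be the maximum value of $d^p$. Build a graph with edges $az$ and $bz$ of capacity $p/2$, an edge $ab$ of capacity $t-p/2>0$, and spanning trees of $A$ and of $B$ with edges of capacity $M$. Let $f(X)$ be the cut value of $X$ plus $M|X\cap(V-A-B)|$.

A set that splits $A$, splits $B$, or meets $V-A-B$ has value at least $M$ and is not deficient. Every other set is a union of some of $A$, $B$ and $\{z\}$. None of these three is deficient, since $f(A)=f(B)=t$ and $f(\{z\})=p=d^p(\{z\})$. The union of any two is deficient, since
$$f(A\cup B)=p<d(A\cup B),\qquad f(A\cup\{z\})=f(B\cup\{z\})=t<p. \qquad\square$$

The three sets in Lemma 9 intersect pairwise and have no common element. Hence $\nu=1$ and $\tau=2$, which proves Theorem 3(b).

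## 5 Submodular and Posi-modular Systems

In this section $f$ is submodular and posi-modular, and $d$ has the maximality property. Let $s\notin V$. As in [13], for $U\subseteq V$ we define a symmetric function on $U\cup\{s\}$ by
$$g_U(X)=f(X),\qquad g_U(X\cup\{s\})=f(U-X)\qquad(X\subseteq U).$$
This function is nonnegative and submodular. For two sets that both contain $s$ or both avoid it, the submodular inequality comes from that of $f$. For $X$ and $Y\cup\{s\}$ it reads
$$f(X)+f(U-Y)\ge f(X\cap Y)+f(U-(X\cup Y)),$$
which is the posi-modular inequality for $X$ and $U-Y$.

### 5.1 Transversal check

To *check* a set $U$ means to find a deficient subset of $U$ or to report that none exists. We need checks whose number of minimizations depends on $|U|$ rather than on $n$. For proper demands we use the separation argument of [5].

**Lemma 10.** *Let $d$ be proper. Root a Gomory–Hu tree of $g_U$ at $s$, and let $C_u$ consist of $u$ and its descendants. If $U$ contains a deficient set, then $C_u$ is deficient for some $u\in U$.*

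*Proof.* Let $X\subseteq U$ be deficient. Let $F$ be the set of $u\in U$ such that exactly one of $u$ and its parent lies in $X$. The Gomory–Hu property gives $f(C_u)\le f(X)$ for all $u\in F$.

Each component of the subforest induced by $X$ is obtained from some $C_u$ with $u\in F$ by removing disjoint subsets $C_{u'}$ with $u'\in F$. Applying (3) to the components and (2) to their union, we find $u\in F$ with $d(C_u)\ge d(X)$. This $C_u$ is deficient. $\square$

For semi-proper demands we adapt the argument of [6] for parity families. That argument uses both (4) and its counterpart with $\cap$ and $\cup$ exchanged. Lemma 8 lets us do without the counterpart.

**Lemma 11.** *Suppose that $d$ satisfies (4) and that $d(\bigcup_{i\in I}Y_i)<\alpha$ for every nonempty $I\subseteq\{1,\dots,k\}$, where $k\ge1$. Then $d(Y_1\cap\dots\cap Y_k)<\alpha$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Put $Z=Y_1\cap\dots\cap Y_{k-1}$. The induction hypothesis gives $d(Z)<\alpha$. Applied to the sets $Y_i\cup Y_k$ with $i<k$, it also gives $d(Z\cup Y_k)<\alpha$. Now apply (4) to $Z$ and $Y_k$. $\square$

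For $a\in U$ and $b\in(U\cup\{s\})-\{a\}$, let $X_{ab}$ be the unique minimal minimizer of $f$ over $\{Y\mid a\in Y\subseteq U-\{b\}\}$.

**Lemma 12.** *Let $d$ be semi-proper. If $U$ contains a deficient set, then one of the $|U|^2$ sets $X_{ab}$ is deficient.*

*Proof.* Choose a deficient set $X\subseteq U$ with $f(X)$ minimum. By Lemma 8 we may assume that $X$ is $a$-solid for some $a$. Put
$$\mathcal Y=\{Y\mid X\subseteq Y\subseteq U,\ f(Y)<f(X)\}.$$
No member of $\mathcal Y$ is deficient, so $d(Y)\le f(Y)<f(X)<d(X)$ for all $Y\in\mathcal Y$.

We claim that some $b\in(U\cup\{s\})-X$ belongs to every member of $\mathcal Y$. If $\mathcal Y$ is empty, take $b=s$. Otherwise let $Y_1,\dots,Y_k$ be the minimal members of $\mathcal Y$. If $Z\in\mathcal Y$ and $Y_i\not\subseteq Z$, then minimality gives $f(Z\cap Y_i)\ge f(X)>f(Y_i)$. Hence
$$f(Z\cup Y_i)\le f(Z)+f(Y_i)-f(Z\cap Y_i)<f(Z).$$
It follows that every union of one or more of the $Y_i$ lies in $\mathcal Y$. By Lemma 11, $d(\bigcap_iY_i)<d(X)$. Thus $\bigcap_iY_i$ properly contains $X$, which proves the claim.

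Now let $a\in Y\subseteq U-\{b\}$. The set $X\cup Y$ avoids $b$, so $f(X\cup Y)\ge f(X)$. Submodularity and $a$-solidity give
$$f(Y)\ge f(X\cap Y)\ge f(X),$$
and the last inequality is strict unless $X\subseteq Y$. Therefore $X=X_{ab}$. $\square$

### 5.2 Computing a basic tree

In [15] a basic tree is built from $O(n^2)$ minimizations. The uncrossing argument of [8] shows that one Gomory–Hu tree is enough.

**Lemma 13.** *Delete $s$ from a Gomory–Hu tree $\hat T$ of $g_V$, and extend the remaining forest arbitrarily to a tree $T$ on $V$. Then $T$ is basic for $\mathcal S(f)$, and hence for $\mathcal W(f,d)$.*

*Proof.* Let $X$ be $v$-solid, and let $b$ be a vertex of $\hat T$ outside $X$. Let $C$ be the component of $\hat T-b$ that contains $v$, and let $c$ be the neighbor of $b$ in $C$. The set $X\cup C$ contains $c$ and avoids $b$, so $g_V(X\cup C)\ge g_V(C)$. By submodularity $f(X\cap C)\le f(X)$, and solidity forces $X\subseteq C$.

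Thus no vertex outside $X$ separates two elements of $X$ in $\hat T$. So $X$ induces a subtree of $\hat T-s$, and hence of $T$. The last assertion follows from Lemma 8. $\square$

### 5.3 Computing a minimum transversal

Let $T$ be a basic tree for $\mathcal W(f,d)$, rooted arbitrarily. Let $D(v)$ consist of $v$ and its descendants. We define the greedy set $R^*$ from the leaves upwards. Once membership is decided for the proper descendants of $v$, put
$$L(v)=(D(v)-R^*)\cup\{v\},\qquad K(v)=D(v)-\bigcup\{D(u)\mid u\in R^*\cap D(v),\ u\ne v\},$$
and let $v\in R^*$ if and only if $L(v)$ contains a deficient set. Note that $K(v)\subseteq L(v)$. The next lemma is the usual analysis of this rule [3, 15], in the local form that we need.

**Lemma 14.** *If $K(v)\subseteq U\subseteq L(v)$, then $v\in R^*$ if and only if $U$ contains a deficient set. The sets $K(v)$ with $v\in R^*$ are disjoint, and $R^*$ is a minimum transversal.*

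*Proof.* We prove by induction that every minimal deficient subset $X$ of $L(v)$ contains $v$, and that $D(v)-R^*$ contains no deficient set. If $v\notin X$, then $X$, being a subtree, lies in $D(c)-R^*$ for a child $c$ of $v$. This contradicts the induction hypothesis. The second statement follows from the first if $v\in R^*$, and from the definition of $R^*$ otherwise. At the root, it says that $R^*$ is a transversal.

A subtree that contains $v$ and avoids a descendant $u$ of $v$ avoids all of $D(u)$. Hence every minimal deficient subset of $L(v)$ lies in $K(v)$, which gives the first assertion of the lemma.

For $v\in R^*$, the set $K(v)$ consists of the vertices whose path to the root first meets $R^*$ at $v$. These sets are disjoint and each contains a deficient set. So no transversal is smaller than $R^*$. $\square$

We now compute $R^*$ using small checks. Let $w$ assign positive integer weights to $V$, and put $N=w(V)$. Join each non-leaf vertex to one child $c$ that maximizes $w(D(c))$. The chosen edges partition $V$ into *heavy paths*, possibly with a single vertex [16]. The *level* of a heavy path is the number of unchosen edges between it and the root.

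If $c$ is an unchosen child of $v$, then $w(D(c))\le w(D(v))/2$. Consequently, as $v$ ranges over the top vertices of the paths of level $\ell$,
$$\text{the sets }D(v)\text{ are disjoint and }w(D(v))\le N/2^\ell. \tag{8}$$

**Algorithm HeavyPathTransversal**

**Input:** A rooted basic tree $T$, weights $w$, and a procedure for checks.

**Output:** A minimum transversal $R$ and $|R|$ disjoint deficient sets.

**Step 1.** Set $R:=\emptyset$. Apply Steps 2–4 to each heavy path, in order of decreasing level. Then go to Step 5.

**Step 2.** List the path from bottom to top as $v_1,\dots,v_k$. Put $B_j:=D(v_j)-D(v_{j-1})-R$, where $D(v_0)=\emptyset$, and write $U(i,j)=B_{i+1}\cup\dots\cup B_j$. Set $i:=0$.

**Step 3.** If $i=k$, the path is finished. Otherwise put $j_{-1}:=i$. For $t=0,1,\dots$, let $j_t$ be the largest $j\in\{i,\dots,k\}$ with $w(U(i,j))\le2^t$, and check $U(i,j_t)$. Stop as soon as a deficient set is found or $j_t=k$. If no deficient set was found, the path is finished.

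**Step 4.** By binary search, find the least $j$ with $j_{t-1}<j\le j_t$ such that $U(i,j)$ contains a deficient set. Add $v_j$ to $R$, set $i:=j$, and return to Step 3.

**Step 5.** Check $K(v)$ for every $v\in R$. Output $R$ and the deficient sets found by these checks.

**Lemma 15.** *The algorithm outputs $R^*$ and $|R^*|$ disjoint deficient sets. Summing over all checks, the checked sets $U$ satisfy*
$$\sum w(U)=O(N\log^2N),\qquad\sum w(U)^2=O(N^2\log N). \tag{9}$$
*The work outside the checks takes $O(N\log^2N)$ time.*

*Proof.* When Step 2 begins, we may assume by induction that $R$ agrees with $R^*$ on $D(v_k)-\{v_1,\dots,v_k\}$. Suppose that $i=0$ or $v_i\in R^*$, and that $v_{i+1},\dots,v_{j-1}\notin R^*$. Then
$$K(v_j)\subseteq U(i,j)\subseteq L(v_j).$$
By Lemma 14, the next member of $R^*$ on the path is $v_j$ for the least $j>i$ such that $U(i,j)$ contains a deficient set. If there is no such $j$, the path has no further member of $R^*$. The sets $U(i,j)$ increase with $j$, so Steps 3 and 4 find exactly this index. Hence $R=R^*$, and Lemma 14 justifies Step 5.

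Call one execution of Step 3 with $i<k$, together with the ensuing Step 4 if there is one, a *round*. Assign to the round the set $Z=U(i,j)$, where $j$ is the index found, or $j=k$ if none is found. In both cases $j>j_{t-1}$. Hence $w(Z)>2^{t-1}$; for $t=0$ this holds because $v_j\in Z$. The round therefore makes $O(\log N)$ checks, each of weight at most $2^t<2w(Z)$.

The sets $Z$ belonging to one path are disjoint subsets of $D(v_k)$. By (8), the checks on level $\ell$ have total weight $O(N\log N)$, and each has weight at most $N/2^\ell$. Summing over the $O(\log N)$ levels gives both bounds in (9). The checks in Step 5 have total weight at most $N$.

Each vertex is scanned in Step 2 at most once per level. With the sets $B_j$ stored consecutively, the sets to be checked are formed in time proportional to their weights, plus $O(\log N)$ per round. There are $O(n)$ rounds, and the time bound follows. $\square$

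### 5.4 Complexity

*Proof of Theorem 4.* Compute $T$ by Lemma 13, and run the algorithm with $w\equiv1$. For (a) and (b), Theorem 2(a) gives $T$ after $n$ minimizations.

(a) By Lemma 12, a check of $U$ takes $|U|^2$ minimizations and at most $|U|^2$ further evaluations of each of $f$ and $d$. The second bound in (9) gives the result.

(b) By Lemma 10, a check takes $O(|U|\,\mathrm{SFM}(|U|))$ time and at most $|U|$ evaluations of $d$. By (9) there are $O(n\log^2n)$ such evaluations, and
$$\sum|U|\,\mathrm{SFM}(|U|)\le\frac{\mathrm{SFM}(n)}n\sum|U|^2=O(\mathrm{SFM}(n)\,n\log n).$$

(c) Compute the Gomory–Hu trees by Theorem 2(b), using Theorem 2(a) on ground sets below a fixed size. Each computation then succeeds with probability at least $9/10$. For each check, compute $O(\log n)$ trees independently and evaluate $f$ and $d$ on all their sets $C_u$. The check can be wrong only if every one of these trees is wrong.

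By (9), a correct run has $O(n\log^2n)$ nonempty checks. With a suitable constant in the number of repetitions, $T$ and all checks are therefore correct with probability at least $2/3$. A run that violates (9) can be aborted. The number of evaluations is at most
$$\mathrm{polylog}\,n\cdot\Big(Q(n+1)+\frac{Q(n+1)}{n+1}\sum_{U\ne\emptyset}(|U|+1)\Big)=Q(n+1)\,\mathrm{polylog}\,n. \qquad\square$$

## 6 Applications of Problem (1)

Let $G$ be an undirected graph on $V$ with $m$ capacitated edges. Suppose $q$ unordered pairs $\{u,v\}$ have demands $r(u,v)>0$. The external network problem [9, 15] asks for a smallest set $S$ such that, after $S$ is identified to a single vertex, every such pair has edge-connectivity at least $r(u,v)$.

Every cut of $G/S$ has a side disjoint from $S$. By the max-flow min-cut theorem, the problem is therefore (1), with $f$ the cut function of $G$ and $d$ given by (6) for a symmetric $r$. This demand is proper. Thus Theorem 4(b) and (c) apply, and they apply equally to hypergraphs.

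For graphs we can do better. Abboud et al. [1, Theorem 1.1] compute a Gomory–Hu tree of an $m$-edge graph with polynomially bounded integer capacities in deterministic time $m^{1+o(1)}$.

**Corollary 16.** *For every fixed $\varepsilon>0$, the external network problem in graphs with polynomially bounded integer capacities can be solved deterministically in $O((n+m+q)^{1+\varepsilon})$ time. The same bound holds for problem (1) if $d$ is the maximum of these pairwise demands and a demand (7) whose group operations take constant time.*

*Proof.* Let $w(v)$ be one plus the number of edges and demand pairs containing $v$, so that $N=n+2m+2q$. The function $g_U$ is the cut function of the graph obtained by merging $V-U$ into a new vertex $s$. This graph, and the list of demand pairs meeting $U$, can be built in $O(w(U))$ time. An end of a pair outside $U$ is read as $s$.

Given a Gomory–Hu tree of this graph, Lemma 10 reduces the check to finding a tree edge whose cut value is less than the demand of its side $C_u$. For pairwise demands, such an edge exists exactly when some pair $\{u,v\}$ is not connected by tree edges of value at least $r(u,v)$. Sorting and union–find decide this, and locate the edge, in $O(w(U)\log N)$ time. For (7), we sum $\chi$ over all subtrees in $O(|U|)$ time. By Lemma 15, everything except the Gomory–Hu trees takes $O(N\log^3N)$ time.

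We compute each Gomory–Hu tree separately on the connected components and join the results by edges of value zero. Consider a component with $x$ vertices and edges in total. If $x\ge N^{\varepsilon/4}$, its capacities are polynomial in $x$, and [1] takes $x^{1+o(1)}$ time. Otherwise the classical algorithm [8] takes $O(x^4)$ time. In both cases the time is $O(xN^{3\varepsilon/4})$.

By (9), the sizes $x$ sum to $O(N\log^2N)$, including those for the initial tree. The total time is therefore $O(N^{1+\varepsilon})$. $\square$

As an example of (7), give each producer the charge $1$, each consumer the charge $-1$, and every other vertex the charge $0$. Corollary 16 then finds the fewest external connection points such that every unbalanced region without one has boundary capacity at least $\kappa$. These demands are in general not modulotone: with two producers and one consumer in $X$, every element of $X$ lies in a balanced proper subset.

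## 7 Concluding Remarks

The maximality property is the exact condition on demands behind the tree structure of posi-modular systems, in the sense of Theorem 3. It does not by itself make the problem tractable. For submodular and posi-modular $f$, the number of demand evaluations needed is nearly linear for proper demands, nearly quadratic for semi-proper demands, and exponential for modulotone demands.

Two questions remain. The first is whether Theorem 4(c) has a deterministic counterpart. The second is whether semi-proper demands can be handled deterministically with substantially fewer than $n^2$ minimizations, since Theorem 5(b) bounds only the evaluations of $d$.
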